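# Breaking the Hermite Learning Order of MLPs at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hermite eigenstructure ansatz (HEA) of Karkada et al. (2025) assigns a kernel eigenvalue $\lambda$ to each Hermite polynomial of the data. In their experiments, feature-learning MLPs trained with the initial output subtracted learn each polynomial in time proportional to $\lambda^{-1/2}$. We prove limits on this law for Gaussian data and the population square loss.

For one-hidden-layer ReLU networks in high effective dimension and targets of fixed degree $k\ge3$, the subtraction creates a loss barrier, and we find its sharp threshold. On isotropic data at the default output scale, the critical width is $d^{(k-1)(k-2)/(5k-6)}$. Polynomially below this width, no continuous path lowers the loss by more than $o(1)$ without first exceeding its initial value. Polynomially above it, some path reaches loss $o(1)$ without doing so. At every polynomial width we then give an example, with bias-free or leaky ReLU units, in which gradient flow reverses the HEA order.

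At fixed width, and under a spectral tail condition met by isotropic and power-law data, the barrier also occurs in ReLU MLPs of any depth. Without the subtraction, fixed-width networks on such data need time at least $\lambda^{-1+o(1)}$.

## 1 Introduction

A theory of learning becomes more useful once we know where it stops applying. This matters most when a law derived for one learner is seen to hold for another, since the derivation then says nothing about its range.

The HEA is such a case. Karkada et al. (2025) derived it for kernel regression, where it predicts that Hermite polynomials are learned in the order of certain products of data variances. They then observed that the same products predict the training time of feature-learning MLPs. A kernel model needs time $\lambda^{-1}$ to fit a mode with eigenvalue $\lambda$, and their MLPs needed about $\lambda^{-1/2}$. The exponent was unchanged in their sweeps over width and depth. Could it be a theorem for all Hermite targets?

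We show that it cannot, and that width is an obstruction. Their networks are *centered*: the model outputs $f_\theta-f_{\theta_0}$. This looks harmless, because $f_{\theta_0}$ vanishes at infinite width. At finite width, however, it adds a copy of every hidden unit to the target, which ties each unit to its starting direction. A target of high degree may pull too weakly to free any of them.

We prove four results, all for Gaussian data and the population square loss.

- **A sharp threshold (Theorem 1).** For centered one-hidden-layer networks in high effective dimension, one explicit number decides whether a target of degree at least three lies behind a barrier.
- **A reversal of the learning order (Theorem 2).** At any polynomial width, with bias-free or leaky ReLU units, gradient flow can remove at least about half of the loss on one target and stall forever on another with a much larger eigenvalue.
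- **A barrier at any depth (Theorem 3).** This holds for centered ReLU MLPs of fixed width, under a spectral tail condition.
- **A time lower bound without centering (Theorem 4).** At fixed width and any depth, on isotropic or power-law data, the time exponent is at least $1$ rather than $1/2$.

## 2 Research Context and Related Works

**Hermite eigenstructure.** The kernel side of the HEA is studied by Karkada et al. (2025), Wortsman and Loureiro (2025), and Rizzi et al. (2026). Our results concern its extension to MLPs. The closest work on that extension is by Turnbull et al. (2026). Their "feature ODE" is a heuristic model of shallow MLPs whose rise time scales as $\lambda^{-1/2}$ for nonlinear targets. Width does not enter it.

**Learning time for high-degree targets.** Ben Arous et al. (2021) related learning time to the lowest Hermite degree of the target, and Mousavi-Hosseini et al. (2023) treated structured covariances. Glasgow et al. (2025) proved that width $d^{O(k)}$ suffices to track mean-field dynamics on certain single-index targets. Their networks are uncentered, with spherical weights and a fixed readout. We obtain a necessary width for centered networks with all parameters trained.

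**Lower bounds for gradient methods.** Abbe et al. (2022) prove hardness for noisy gradient descent from weak initial alignment. Barzilai and Shamir (2026) bound SGD through the alignment of the first layer with the target, a viewpoint we also use in Theorems 3 and 4. Our bounds allow exact gradients, and our barriers hold for unlimited time.

**Centering and spurious valleys.** Subtracting the initial output is a standard way to move between lazy and rich training (Chizat et al., 2019; Geiger et al., 2020). Safran and Shamir (2018) exhibit spurious minima in teacher–student ReLU networks. Freeman and Bruna (2017) and Venturi et al. (2019) study components of sublevel sets, and we borrow from them the device of moving a unit while its readout is zero. We know of no earlier threshold for the barrier caused by centering.

## 3 Preliminaries

Let $x\sim\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$, $\gamma_1\ge\dots\ge\gamma_d>0$ and $\operatorname{Tr}\Sigma=1$. Put $z=\Sigma^{-1/2}x$ and $d_{\rm eff}=1/\operatorname{Tr}\Sigma^2$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of this measure. Euclidean and Frobenius norms are written $|\cdot|$. "With high probability" (w.h.p.) means with probability tending to one over the initialization.

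### 3.1 Targets and their eigenvalues

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and write $h_\alpha(v)=\prod_i h_{\alpha_i}(v_i)$. The target is $h=h_\alpha(z)$, of fixed degree $k=\sum_i\alpha_i$. List its coordinates with multiplicity as $i_1\le\dots\le i_k$, put $g_l=\gamma_{i_l}$, and define
$$\lambda=g_1\cdots g_k,\qquad \lambda'=g_1\cdots g_{k-1},\qquad \lambda''=g_1\cdots g_{k-2}.$$
The HEA eigenvalue of $h$ is $\lambda$ times a constant that depends only on the kernel and on $k$. The numbers $\lambda'$ and $\lambda''$ omit its one or two smallest factors.

### 3.2 Networks and basins

Let $\sigma(t)=\max(t,\nu t)$ with $\nu\in[0,1)$ fixed, so that $\nu=0$ is the ReLU. The *shallow network* is
$$f_\theta(x)=\frac1m\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+b_j),$$
with every entry of $\theta_0$ drawn independently from $\mathcal N(0,1)$. For any network, the *centered loss* at richness $\zeta\ge1$ is
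$$L(\theta)=\big\|(f_\theta-f_{\theta_0})/\zeta-h\big\|^2,\qquad\text{so that } L(\theta_0)=1 .$$
The default of Karkada et al. is $\zeta=1$.

**Definition 1 (Basin and floor).** The *basin* is the set of parameters joined to $\theta_0$ by a continuous path on which $L\le1$. The *floor* $L_*$ is the infimum of $L$ over the basin.

By *gradient flow* we mean an absolutely continuous solution of the backpropagation ODE, with a constant learning rate for each parameter block, along which the chain rule for $L$ holds. For the shallow network every rate is $m$, which is the $\mu$P scaling. Gradient flow stays in the basin, as does any other continuous descent method.

## 4 The Centering Barrier: Intuition and a Sharp Threshold

**Plan of attack.** We guess the threshold from a one-unit calculation, state the theorem that confirms the guess, and then specialize it to isotropic data.

### 4.1 Why a unit is tied to its initialization

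Take a unit with output amplitude $A=|a_j|/(\zeta m)$ and turn it through an angle $\delta$ toward the target coordinates. The subtracted copy of the unit stays behind, so the move costs about $A^2\delta^2$. The unit starts with overlap about $\sqrt{g_l}$ with coordinate $i_l$. Its gain in correlation with $h$ is therefore about
$$A\delta\sqrt{\lambda'}\;+\;A\delta^2\prod_{l\le k-2}(\sqrt{g_l}+\delta).$$

The first term lets each unit lower the loss by about $\lambda'$, for a total budget of $m\lambda'$. A path may spend this whole budget on the weakest unit. The smallest $|a_j|$ is about $1/m$, so that unit has amplitude about $1/(\zeta m^2)$. It comes free if the second term outweighs the cost by the time the budget runs out. This suggests the following quantity.

**Definition 2 (Escape number).** For $k\ge3$, let
$$\tau=\frac1{\zeta m^2},\qquad \Theta=\frac1{\tau^2}\prod_{l=1}^{k-2}\Big(g_l+\frac{m\lambda'}{\tau^2}\Big).$$

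### 4.2 The threshold

> **Theorem 1 (The escape number determines the floor).** Fix $k\ge3$ and $\eta>0$. Consider the centered shallow network as $m\to\infty$, where $\Sigma$, $\alpha$ and $\zeta\ge1$ may depend on $m$.
>
> **(a)** If $\Theta\le m^{-\eta}$ and $d_{\rm eff}\ge m^{2/(k-2)+\eta}$, then $L_*\ge1-m^{-4}$ w.h.p. For even $k$, this also holds without biases.
>
> **(b)** If $\Theta\ge m^{\eta}$ and $d_{\rm eff}\ge m^{\eta}$, then $L_*\to0$ in probability.

*Proof sketch (full proof in Appendices B and C).* Near initialization, the changes in the units' degree-$k$ Hermite tensors are almost orthogonal, so their costs add. This gives a surface enclosing $\theta_0$ on which $L>1$. For (b), we collect the budget, spend it on one weak unit, and use the resulting constant drop in loss to recruit more units.

> **Corollary 1 (Critical width for isotropic data).** Let $\Sigma=I/d$, $\zeta=1$ and $m=\lfloor d^\beta\rfloor$, with $\beta>0$ and $k\ge3$ fixed. Put
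> $$\beta_k=\frac{(k-1)(k-2)}{5k-6}.$$
> As $d\to\infty$, $L_*\to1$ in probability if $\beta<\beta_k$, and $L_*\to0$ in probability if $\beta>\beta_k$.

*Proof.* Up to constants, $\Theta=\max\{m^4d^{-(k-2)},\ m^{5k-6}d^{-(k-1)(k-2)}\}$. Since $\beta_k<(k-2)/4$, the second entry reaches one first. The same inequality gives the dimension condition in (a). ∎

Thus every polynomial width is too small for some fixed degree. This happens even though a number of units independent of $d$ can approximate $h$ to any fixed accuracy.

For anisotropic data, subject to the dimension conditions, Theorem 1 gives a simple rule:
$$\lambda''\le\zeta^{-2}m^{-5}\ \Longrightarrow\ L_*\to1,\qquad\quad \lambda''\ge\zeta^{-2}m^{-4+\eta}\ \Longrightarrow\ L_*\to0 .$$
In the first case $m\lambda'/\tau^2\le g_{k-1}$, so $\Theta\le2^k/m$. In the second, $\Theta\ge\lambda''/\tau^2\ge m^\eta$. The two smallest variances can make $\lambda$ arbitrarily small, yet they appear in neither condition.

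## 5 Gradient Flow Can Reverse the HEA Order

A barrier is a statement about all paths. To compare two targets under training, we also need gradient flow to make progress on one of them.

> **Theorem 2 (Reversal at every polynomial width).** Fix $\beta>0$ and an even $k\ge7\beta+4$. Let $m=\lfloor d^\beta\rfloor$ and $\zeta=1$. In $\mathbb R^{d+1}$, let $0<\gamma_{d+1}\le d^{-k-1}$ and let the other variances be equal. Take the centered shallow network either with $\nu=0$ and no biases, or with $\nu>0$ and biases. Put $\omega^2=\frac12$ in the first case and $\omega=\frac{1-\nu}{1+\nu}$ in the second. Then, w.h.p. as $d\to\infty$:
>
> **(a)** on a given degree-$k$ Hermite target in $z_1,\dots,z_d$, gradient flow has $L\ge1-m^{-4}$ at all times;
>
> **(b)** on the target $z_{d+1}$, gradient flow has $\lim_{t\to\infty}L\le\omega^2+o(1)$.

The second target has the smaller HEA eigenvalue, by a factor of order $d$ or by any larger factor we choose. With $\nu=0.6$ its limiting loss is at most $1/16+o(1)$. This meets the criterion $L\le0.1$ used by Karkada et al.

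*Proof sketch (full proof in Appendix D).* Part (a) follows from Theorem 1. For (b), along a sequence of times the residual becomes orthogonal to the network output and to one unit's gradient in the target coordinate. These two conditions bound the loss.

## 6 Neither Depth nor Uncentering Restores the Law at Fixed Width

The next result covers the two-hidden-layer architecture of Karkada et al. It does not need high effective dimension.

> **Theorem 3 (A barrier at any depth).** Fix $k\ge3$, $\zeta\ge1$, and a centered ReLU MLP with biases and hidden widths $m=m_1,m_2,\dots,m_H$. Initialize all parameters as independent mean-zero Gaussians of fixed positive variance, with unit variance for the first-layer weights. Consider any sequence of tasks with
> $$\lambda''\to0\qquad\text{and}\qquad\liminf\sum_{i\ge m}\gamma_i>0 .$$
> Then for every $\varepsilon>0$, $\ \liminf\Pr(L_*\ge1-\varepsilon)\ge1-\sum_{l=2}^H2^{-m_l}$.

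*Proof sketch (full proof in Appendix E).* The initial function depends on every direction in the row space of the first layer. Turning that space through an angle $\delta$ costs order $\delta^2$, whatever the later layers do. The target repays only a cubic amount.

The tail condition holds as $d\to\infty$ for isotropic data, and for *power-law* data, by which we mean $\gamma_i\asymp i^{-p}$ with $p>1$.

One could avoid the subtraction, for example by starting the readout at zero. The square-root law then fails in another way.

> **Theorem 4 (A time lower bound without centering).** Let $f_\theta(x)=a\cdot\phi_\vartheta(Wx)$ be any network with a trained linear readout $a$ and first-layer matrix $W\in\mathbb R^{m\times d}$. Run gradient flow on $L=\|f_\theta-h\|^2$, with rate $m$ for $W$ and rate $\mu>0$ for $a$. Suppose $W_0$ is standard Gaussian and $L(\theta_0)+|a_0|^2/\mu$ is bounded in probability, as in $\mu$P.
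>
> Fix $k\ge1$ and let $\lambda\to0$; the width may vary. Put $\ell=\log(1/\lambda)$ and $N=\lceil m\ell^2\rceil$, assume $N\le d$, and define
> $$s=\sum_i\min(\gamma_i,\gamma_N),\qquad \Delta=\lambda\,(m\ell^2/s)^k .$$
> Then w.h.p., $L(\theta_t)\ge1-\Delta$ for all $t\le1/\Delta$.

*Proof sketch (full proof in Appendix F).* A linear readout sheds the useless part of the initial function fast enough that $W$ moves only $O(\sqrt{m\log t})$. Over that distance, the first layer exposes at most a fraction $\Delta$ of the target's variance.

For isotropic data $s=1$, and for power-law data $s\ge N\gamma_N\gtrsim N^{1-p}$. At fixed width, the learning time is therefore at least $\lambda^{-1}/\operatorname{polylog}(1/\lambda)$ in both cases. Up to logarithms, this is the kernel's own training time. On isotropic data the bound exceeds $\lambda^{-1/2}$ polynomially at every width $d^\beta$ with $\beta<1/2$.

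## 7 Discussion

The $\lambda^{-1/2}$ law cannot hold for all Hermite targets at a given width. For centered shallow networks in high effective dimension, Theorem 1 says how wide the network must be before the target is reachable at all.

Three limits of these results should be kept in view.

1. They do not contradict the experiments of Karkada et al. At their width of 8192, $\Theta<1$ requires $\lambda''\lesssim2\times10^{-16}$.
2. Theorem 1 is sharp for the barrier. Part (b) supplies a path, and we do not prove that gradient flow finds one. The width needed by gradient flow may be larger.
3. Large discrete steps or minibatch noise might cross the barrier, and we do not treat them.

## Appendix A. Review of Hermite Tensors

We use the following standard facts (see Janson, 1997). The degree-$q$ part of $F\in L^2$ corresponds isometrically to a symmetric tensor $T_q[F]$. For a unit vector $n$,
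$$T_q[h_q(n\cdot z)]=n^{\otimes q},\qquad T_k[h]=\sqrt{k!/\alpha!}\;\operatorname{Sym}(e_{i_1}\otimes\dots\otimes e_{i_k}).$$
In particular, $\langle u^{\otimes k},T_k[h]\rangle=\sqrt{k!/\alpha!}\,u^\alpha$.

Let $\Pi$ be the orthogonal projector onto a subspace $V$, and let $P_V$ denote conditional expectation given $\Pi z$. Then $P_V$ acts on $T_q$ as $\Pi^{\otimes q}$, so
$$\|P_Vh\|\le\sqrt{k!}\,\prod_{l=1}^k|\Pi e_{i_l}| .\tag{1}$$
If $V$ is the row space of a rank-$m$ matrix $W\Sigma^{1/2}$, then
$$|\Pi e_i|^2=\gamma_i\,(We_i)^\top(W\Sigma W^\top)^{-1}We_i .\tag{2}$$

Let $\varphi$ be the standard normal density. For $k\ge2$ and $u\ne0$, Gaussian integration by parts gives
$$T_k[\sigma(u\cdot z+b)]=S(|u|,b)\,u^{\otimes k},\qquad S(r,b)=\frac{1-\nu}{\sqrt{k!}}\,r^{1-k}\varphi^{(k-2)}(b/r).\tag{3}$$

In Appendices B and C we write $u_j=\Sigma^{1/2}w_j$ and $E=m\lambda'$. We assume without loss of generality that $\eta\le1$, and set $\epsilon=\eta/(8k+8)$. Constants $c,C>0$ depend only on $k,\nu,\eta$, and $m$ is large.

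## Appendix B. Proof of Theorem 1(a)

Let $T_j$ be the degree-$k$ tensor of the function $a_j\sigma(u_j\cdot z+b_j)/(\zeta m)$. It is continuous in $\theta$. By (3), $T_j=B_jn_j^{\otimes k}$ for a scalar $B_j$ and a unit vector $n_j$; if $u_j=0$, take $B_j=0$. A superscript $0$ marks initial values. We take $n_j^0=u_j^0/|u_j^0|$ and choose the sign of $n_j$ so that $n_j\cdot n_j^0\ge0$.

### Part 1: The initialization

Put $R=\log m$, $\kappa=C\log m/\sqrt{d_{\rm eff}}$ and $B_{\min}=m^{-\epsilon}\tau$. W.h.p., for all $j\ne j'$ and all $l$,
$$\big||u_j^0|-1\big|\le\kappa,\qquad |n_j^0\cdot n_{j'}^0|\le\kappa,\qquad |n^0_{j,i_l}|\le R\sqrt{g_l},\qquad |B_j^0|\ge B_{\min}.\tag{4}$$
The first two bounds follow from Bernstein's inequality for $\sum_i\gamma_iw_{ji}^2$ and $\sum_i\gamma_iw_{ji}w_{j'i}$. The third is a Gaussian tail bound.

For the last, condition on the $w_j$. By (3),
$$\zeta m|B_j^0|\ge cY_j,\qquad Y_j=\big|a_j\,\varphi^{(k-2)}(b_j/|u_j^0|)\big| .$$
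The function $\varphi^{(k-2)}$ is $\varphi$ times a polynomial with simple zeros. So for each fixed $p<1$, the moment $\mathbb EY_j^{-p}$ is bounded once $|u_j^0|$ is close to one. Markov's inequality and a union bound give
$$\Pr\big(\min_jY_j\le Cm^{-1-\epsilon}\big)=O(m^{1-p(1+\epsilon)}),$$
which tends to zero for $p>1/(1+\epsilon)$. Without biases the same argument applies for even $k$, because $\varphi^{(k-2)}(0)\ne0$.

Assume (4) from now on, and set $\delta=m^{2\epsilon}\sqrt E/\tau$. The hypothesis on $\Theta$ gives
$$\prod_{l\le k-2}(\sqrt{g_l}+\delta)\le Cm^{2k\epsilon}\tau\sqrt\Theta\le Cm^{-\eta/4}B_{\min}.\tag{5}$$
In particular $\delta^{k-2}\le Cm^{-2}$. Together with the hypothesis on $d_{\rm eff}$, this yields
$$m(\kappa+2\delta)^{k-2}\to0 .\tag{6}$$

Let $D_j=|T_j-T_j^0|$ and $D^2=\sum_jD_j^2$. We will bound $L$ on the region
$$D\le\tfrac12B_{\min}\delta=\tfrac12m^\epsilon\sqrt E .\tag{7}$$

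### Part 2: One unit

Let $\delta_j=|n_j-n_j^0|$ and $t=n_j\cdot n_j^0\in[0,1]$. Then
$$D_j^2=B_j^2+(B_j^0)^2-2B_jB_j^0t^k .$$
On (7) we have $D_j\le|B_j^0|/2$, which forces $B_jB_j^0>0$. Since $2(1-t^k)\ge2(1-t)=\delta_j^2$,
$$D_j^2\ge(B_j-B_j^0)^2+B_jB_j^0\,\delta_j^2 .$$
It follows that $B_j/B_j^0\in[\frac12,\frac32]$ and
$$|B_j-B_j^0|\le D_j,\qquad |B_j|\delta_j\le2D_j,\qquad |B_j|\delta_j^2\le D_j^2/B_{\min},\qquad\delta_j\le\delta .\tag{8}$$

### Part 3: The costs add

With $n_j(s)=n_j^0+s(n_j-n_j^0)$, write
$$T_j-T_j^0=(B_j-B_j^0)(n_j^0)^{\otimes k}+B_j\int_0^1\partial_s\,n_j(s)^{\otimes k}\,ds .$$
For $j\ne j'$, the function $q(s,t)=n_j(s)\cdot n_{j'}(t)$ satisfies
$$|q|\le\kappa+2\delta,\qquad|\partial_sq|\le\delta_j,\qquad|\partial_tq|\le\delta_{j'},\qquad|\partial_s\partial_tq|\le\delta_j\delta_{j'} .$$
The inner product of the two tensor powers is $q^k$. Differentiating it at most once in each variable and using (8), we get
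$$|\langle T_j-T_j^0,\;T_{j'}-T_{j'}^0\rangle|\le C(\kappa+2\delta)^{k-2}D_jD_{j'} .$$
By (6), these cross terms sum to $o(D^2)$. The centered output $F=(f_\theta-f_{\theta_0})/\zeta$ therefore satisfies
$$\|F\|^2\ge|T_k[F]|^2\ge D^2/2 .\tag{9}$$

### Part 4: The gain is small

By (4),
$$|n_j^\alpha-(n_j^0)^\alpha|\le\prod_l(R\sqrt{g_l}+\delta_j)-\prod_lR\sqrt{g_l}.$$
Expand the right side, separating the terms linear in $\delta_j$ from the rest. Because the $g_l$ are nonincreasing, it is at most
$$CR^k\Big(\delta_j\sqrt{\lambda'}+\delta_j^2\prod_{l\le k-2}(\sqrt{g_l}+\delta)\Big).$$
Also $|(n_j^0)^\alpha|\le R^k\sqrt{\lambda'}$. Combining these bounds with (5) and (8),
$$|B_jn_j^\alpha-B_j^0(n_j^0)^\alpha|\le CR^k\sqrt{\lambda'}\,D_j+o(1)D_j^2 .$$
Summing over $j$ and applying Cauchy–Schwarz gives $|\langle F,h\rangle|\le CR^k\sqrt E\,D+o(1)D^2$. Hence, by (9), throughout the region (7),
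$$L-1=\|F\|^2-2\langle F,h\rangle\ge\tfrac14D^2-CR^k\sqrt E\,D .$$

The right side is positive at $D=\frac12m^\epsilon\sqrt E$. Since $D$ is continuous and vanishes at $\theta_0$, the basin lies inside (7). Minimizing over $D$ gives $L_*\ge1-CR^{2k}E$. Finally, $\Theta\le1$ implies $E\le\tau^{2+2/(k-2)}$, so $CR^{2k}E\le\tau^2\le m^{-4}$. ∎

## Appendix C. Proof of Theorem 1(b)

Let $I$ be the support of $\alpha$. Fix a compact interval $J$ of positive length on which $\varphi^{(k-2)}>0$. Then $S(r,b)\ge c$ for $b\in J$ and $r$ near one.

We have $\gamma_1\le d_{\rm eff}^{-1/2}\le m^{-\eta/2}$. As in (4), w.h.p. every unit starts with $|u_j|=1+o(1)$ and with $|a_j|,|b_j|,|w_{ji}|\le\log m$ for $i\in I$. In particular $u_{ji}=o(1)$ for $i\in I$.

Define the budget by $E_0=0$ if $\lambda''>m\tau^2$, and by $E_0=\min(E,\tau^2)$ otherwise. Whichever of the values $0$, $E$, $\tau^2$ it takes,
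$$\prod_{l\le k-2}(g_l+E_0/\tau^2)\ge m^\eta\tau^2 .\tag{10}$$
Put $Q(\psi)=2\|\psi\|^2-2\langle\psi,h\rangle$. Whenever the centered output is $\psi+\psi'$,
$$L-1\le Q(\psi)+Q(\psi').\tag{11}$$

### Part 1: Collecting the budget

If $E_0=0$, skip this part and set $\psi=0$. Otherwise $\lambda''\le m\tau^2$, so $m\lambda'\le1$. Let $t_0=m^{-\epsilon}\zeta E_0/\sqrt{\lambda'}$. The inequalities $E_0\le\tau\sqrt E$ and $E_0\le E$ give
$$t_0\le m^{-3/2},\qquad t_0\le m^{-\epsilon}\zeta m\sqrt{\lambda'}\le\sqrt{g_{k-1}/m}.\tag{12}$$

Write $*=i_k$ and $\alpha'=\alpha-e_*$. Fix a smooth, nonzero $\chi\ge0$ supported in $J$. In this part, $a_j,b_j,w_j$ denote initial values. For $j\le m/2$, put $p_j=\chi(b_j)h_{\alpha'}(w_j)$ and move
$$u_j\mapsto u_j+t\operatorname{sgn}(a_j)\,p_j\,e_*,\qquad0\le t\le t_0 .$$
Call the resulting centered output $\psi_t$.

*The norm of $\psi_t$.* Its linear part is $tX/(\zeta m)$, where
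$$X=\sum_{j\le m/2}|a_j|\,p_j\,z_*\,\sigma'(w_j\cdot x+b_j).$$
The summands are i.i.d. elements of $L^2$ with bounded second moment. To bound their mean, let $\tilde\sigma(y)=\mathbb E_b[\chi(b)\sigma'(y+b)]$, which has bounded derivatives of every order. Integration by parts in $w$ gives
$$\mathbb E_w[h_{\alpha'}(w)\tilde\sigma(w\cdot x)]=\frac{x^{\alpha'}}{\sqrt{\alpha'!}}\,\mathbb E_w\tilde\sigma^{(k-1)}(w\cdot x).$$
So the mean summand has norm at most $C\|z_*x^{\alpha'}\|\le C\sqrt{\lambda'}$. Thus $\mathbb E\|X\|^2\le Cm+Cm^2\lambda'\le Cm$, and $\|X\|^2\le m\log m$ w.h.p.

For the nonlinear part, use
$$|\sigma(y+sz_*)-\sigma(y)-sz_*\sigma'(y)|\le|sz_*|\,\mathbf 1\{|y|\le|sz_*|\}.$$
Given $z_*$, each initial preactivation $y$ is Gaussian with variance at least $1/2$. The right side therefore has norm at most $C|s|^{3/2}$. By the law of large numbers, the total remainder has norm at most $Ct^{3/2}/\zeta$. With (12), w.h.p. and for all $t\le t_0$,
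$$\|\psi_t\|^2\le\frac{Ct^2\log m}{\zeta^2m}.\tag{13}$$

*The correlation of $\psi_t$.* By (3), a unit's correlation with $h$ is a positive constant times $\Phi=S(|u|,b)u^\alpha$. Its derivative is
$$\partial_{u_*}\Phi=u^{\alpha'}\big(\alpha_*S+u_*^2\,\partial_rS/|u|\big).$$
By (12), each $u_{j*}$ moves by $o(\sqrt{g_{k-1}})$. The monomial $u^{\alpha'}$ involves $u_*$ only if $\alpha_*\ge2$, and in that case $g_{k-1}=\gamma_*$. So, uniformly along the move and over units with $b_j\in J$,
$$\partial_{u_*}\Phi=\sqrt{\lambda'}\Big[\alpha_*S(1,b_j)\,w_j^{\alpha'}+o(1)\Big(1+\sum_{i\in I}|w_{ji}|\Big)^{k-1}\Big].$$
Multiply by $|a_j|p_j/(\zeta m)$, sum over $j$, and integrate in $t$. Since $\mathbb E[h_{\alpha'}(w)w^{\alpha'}]=\sqrt{\alpha'!}>0$, the law of large numbers gives, w.h.p. and for all $t\le t_0$,
$$\langle\psi_t,h\rangle\ge ct\sqrt{\lambda'}/\zeta .\tag{14}$$

By (12), the bound (13) is $o(1)$ times the bound (14). Hence $Q(\psi_t)\le0$ along the move, and its endpoint $\psi=\psi_{t_0}$ satisfies
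$$Q(\psi)\le-cm^{-\epsilon}E_0 .\tag{15}$$

### Part 2: Freeing one weak unit

Each unit $j>m/2$ independently has probability at least $cm^{\epsilon-1}$ of satisfying
$$0<a_j\le m^{\epsilon-1},\qquad b_j\in J,\qquad w_{ji}\ge1\ \text{ for all }i\in I .$$
So w.h.p. some unit does. Its amplitude is $A=a_j/(\zeta m)\le m^\epsilon\tau$.

Add $\delta$ to each $u_{ji}$ with $i\in I$, and rescale the remaining coordinates to keep $|u_j|$ fixed. This is possible for $0\le\delta\le\delta_0=1/(2\sqrt k)$, and it moves $u_j$ by at most $C\delta$. Let $\psi'$ be the resulting change in output. The Lipschitz property of $\sigma$ and formula (3) give
$$\|\psi'\|\le CA\delta,\qquad\langle\psi',h\rangle\ge cA\delta^2\prod_{l\le k-2}(\sqrt{g_l}+\delta).$$

Let $\delta_*=m^{-2\epsilon}\sqrt{E_0}/\tau$. There are two ranges.

- If $\delta\le\delta_*$, then $Q(\psi')\le CA^2\delta_*^2\le Cm^{-2\epsilon}E_0$. This is covered by (15).
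- If $\delta\ge\delta_*$, then by (10) the product is at least $m^{\eta/2-2k\epsilon}\tau\ge m^{\eta/4}A$. Hence $Q(\psi')\le0$.

By (11), the path stays in the basin all the way to $\delta_0$.

### Part 3: Fitting the target

The centered output now has norm $o(1)$. The feature $\phi=\sigma(u_j\cdot z+b_j)$ of the freed unit satisfies $\langle\phi,h\rangle\ge c$ and $\|\phi\|\le C$. Increase $a_j$ until the output has gained $\langle\phi,h\rangle\phi/\|\phi\|^2$. The loss ends below $1-c$. It stays at most one on the way, because $L$ is convex in the readout weights.

Fix $\varepsilon\in(0,1/2)$. Networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure (Hornik, 1991). Apply this to the activation $\sigma(t+1)-\sigma(t)$. We obtain a $\sigma$-network $G$ in the variables $(z_i)_{i\in I}$ with $\|G-h\|\le\varepsilon$, whose number of units $M$ is bounded independently of $m$. Now make three moves.

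1. Slide the readouts of units $1,\dots,M$ to zero. This changes the output by $o(1)$, so $L$ stays below one.
2. Move their hidden weights and biases to those of $G$. This leaves the output unchanged.
3. Move their readouts linearly to $\zeta m$ times those of $G$, while moving $a_j$ linearly to zero.

The final centered output is $G+o(1)$, and convexity keeps the last segment in the basin. So $L_*\le\varepsilon^2+o(1)$ w.h.p., for every fixed $\varepsilon$. ∎

## Appendix D. Proof of Theorem 2

We have $\beta_k>(k-2)/5>\beta$, and the first $d$ variances are $(1-o(1))/d$. The calculation in Corollary 1 therefore verifies the hypotheses of Theorem 1(a) for some $\eta>0$. This proves part (a).

For part (b), write $h=z_{d+1}$, $\gamma=\gamma_{d+1}$, $f_0=f_{\theta_0}$ and $y=h+f_0$. The residual is $r=y-f_\theta$, so $L=\|r\|^2$.

### Part 1: The network output cannot vanish

Since $\mathbb E\|f_0\|^2\le2/m$, we have $\|f_0\|=o(1)$ w.h.p. In the other direction, (4) and (6) give
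$$\|f_0\|^2\ge\Big|\sum_jT_j^0\Big|^2\ge\tfrac12mB_{\min}^2=\tfrac12m^{-3-2\epsilon}.$$
Write $\sigma_j'=\sigma'(w_j\cdot x+b_j)$. Integration by parts gives
$$\langle f_0,h\rangle=\frac{\sqrt\gamma}m\sum_ja_j\,w_{j,d+1}\,\mathbb E_x\sigma_j' .$$
The second moment of this quantity is at most $\gamma/m\le m^{-8}$. Hence, w.h.p.,
$$\|y\|^2=1+\|f_0\|^2+2\langle f_0,h\rangle>1 .$$
Fix such an initialization. Along the flow $\|r\|\le1$, so $\|f_\theta\|\ge\|y\|-1>0$ at all times.

### Part 2: The limiting residual

The energy identity gives $\int_0^\infty|\nabla L|^2dt<\infty$ and $|\theta_t|=O(1+\sqrt t)$. There are therefore times $t_n\to\infty$ at which $(1+|\theta|)\,|\nabla L|\to0$. Along these times,
$$\langle r,f_\theta\rangle=-\tfrac12\,a\cdot\nabla_aL\to0 .$$

By Part 1, at each $t_n$ some unit $j$ has $|a_j|\,|(w_j,b_j)|\ge c'$, with $c'>0$ independent of $n$. For that unit $|a_j|\ge c'/|\theta|$. Since
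$$\frac{\partial L}{\partial w_{j,d+1}}=-\frac{2a_j\sqrt\gamma}m\,\langle r,h\sigma_j'\rangle,$$
we conclude that $\langle r,h\sigma_j'\rangle\to0$.

Next, there is a constant $s$ with $\|h(1-s\sigma_j')\|\le\omega$. For leaky units, take $s=2/(1+\nu)$, so that $|1-s\sigma_j'|\le\omega$ pointwise. For bias-free ReLU units, take $s=1$. Here $w_j\ne0$, and the symmetry $x\mapsto-x$ gives $\|h\mathbf 1\{w_j\cdot x<0\}\|^2=1/2$.

Consequently, as $n\to\infty$,
$$\|r\|^2=\langle r,h\rangle+\langle r,f_0\rangle-\langle r,f_\theta\rangle\le(\omega+\|f_0\|)\,\|r\|+o(1).$$
The loss is monotone in time, so $\lim_tL\le(\omega+\|f_0\|)^2$. ∎

## Appendix E. Proof of Theorem 3

Write $F_0=f_{\theta_0}/\zeta=G(W_0x)$. The random Lipschitz function $G:\mathbb R^m\to\mathbb R$ is independent of $W_0$, and its law does not depend on the task.

### Part 1: $G$ depends on every direction

Write $G(y)=\Psi(\sigma(y+b))$, where $\Psi$ comprises the later layers. With probability at least $1-\sum_{l\ge2}2^{-m_l}$, each hidden layer of $\Psi$ has an active unit at input $0$. We work on this event.

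Almost surely $\Psi$ is affine near $0$. For each activation pattern with no empty layer, $\partial_j\Psi(0)$ is a nonzero polynomial in the weights, so it is almost surely nonzero. Consider the open set where $y_j+b_j$ is small and positive and all other first-layer preactivations are negative. On it, $\nabla G$ is a nonzero multiple of $e_j$. This holds for every $j$, so $G$ is not constant along any direction.

### Part 2: The cost of turning the row space

Let $\Gamma=W_0\Sigma W_0^\top$, so that $\mathbb E\operatorname{Tr}\Gamma=m$. The entry $(\Gamma^{-1})_{jj}$ equals $1/Y$, where $Y$ is the squared distance from row $j$ of $W_0\Sigma^{1/2}$ to the span of the other rows. Given those rows, $Y$ is a nonnegative Gaussian quadratic form with mean at least $\sum_{i\ge m}\gamma_i$. Any such form satisfies $\mathbb Ee^{-tY}\le(1+2t\,\mathbb EY)^{-1/2}$. Hence both $\Gamma$ and $\Gamma^{-1}$ are bounded in probability.

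Let $V_0$ be the row space of $W_0\Sigma^{1/2}$, with projector $\Pi_0$. Define a positive semidefinite matrix $M$ by
$$v^\top Mv=\sum_{q\ge1}\big|T_q[F_0](v,\cdot,\dots,\cdot)\big|^2 .$$
This vanishes exactly when $F_0$ is constant along $v$. By Part 1, the least eigenvalue $\rho$ of $M$ on $V_0$ is positive.

In suitable orthonormal coordinates $\xi$ on $V_0$, we have $F_0=G(\Gamma^{1/2}\xi)$. For fixed $G$, this function depends continuously on $\Gamma$ in $L^2$, and so does $\rho$. Therefore $1/\rho$ and $\|F_0\|$ are bounded in probability.

For any subspace $V$ with projector $\Pi$, we have $I-\Pi^{\otimes q}\succeq(I-\Pi)\otimes I^{\otimes(q-1)}$. Summing over $q$,
$$\|F_0-P_VF_0\|^2\ge\operatorname{Tr}\big((I-\Pi)M\big)\ge\rho\,\|(I-\Pi)\Pi_0\|_{\rm op}^2 .\tag{16}$$

### Part 3: The barrier

Let $\delta=\max_{l\ge k-2}|\Pi_0e_{i_l}|$, which is almost surely positive. Since $g_{k-2}^{\,k-2}\le\lambda''\to0$, formula (2) shows that $\delta\to0$ in probability.

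Call an $m$-dimensional subspace *near* if its projector is within $\delta$ of $\Pi_0$ in operator norm. Let $\mathcal T$ be the set of $\theta$ for which the row space $V$ of $W\Sigma^{1/2}$ is contained in a near subspace. The near subspaces form a compact set, so $\mathcal T$ is closed.

Let $\theta\in\mathcal T$. By (1), both $\|P_Vh\|$ and $\|P_{V_0}h\|$ are at most $\sqrt{k!}\,(2\delta)^3$. The function $f_\theta$ depends only on $\Pi z$, so
$$\begin{aligned}L&\ge\|(I-P_V)(F_0+h)\|^2\\&=\|F_0-P_VF_0\|^2+1-\|P_Vh\|^2+2\langle F_0,\,P_{V_0}h-P_Vh\rangle\\&\ge1+\rho\,\|(I-\Pi)\Pi_0\|_{\rm op}^2-K\delta^3 .\end{aligned}$$
The last step uses (16), and $K$ is independent of $\theta$ and bounded in probability. W.h.p., $\delta<1$ and $K\delta<\rho$.

The operator norm above equals one if $\dim V<m$. It equals $\|\Pi-\Pi_0\|_{\rm op}$ if $\dim V=m$. So any $\theta\in\mathcal T$ with $L\le1$ has $\dim V=m$ and $\|\Pi-\Pi_0\|_{\rm op}<\delta$. Such a point is interior to $\mathcal T$. A path from $\theta_0$ with $L\le1$ therefore cannot leave $\mathcal T$, and $L_*\ge1-K\delta^3$. ∎

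## Appendix F. Proof of Theorem 4

We may assume $\Delta<1$. Put $R^2=m\ell^{3/2}$.

### Part 1: Little of the target is visible near $W_0$

The matrix $\tilde\Sigma=\operatorname{diag}(\min(\gamma_i,\gamma_N))\preceq\Sigma$ has trace $s$ and operator norm at most $s/N$. Bernstein's inequality and a $1/4$-net of the unit sphere in $\mathbb R^m$ give, with probability at least $1-2e^{-\ell}$,
$$\|W_0\tilde\Sigma W_0^\top-sI\|_{\rm op}\le Cs\sqrt{(m+\ell)/N}=o(s).$$
Also $|W_0e_{i_l}|\le R$ for every $l$, w.h.p.

Suppose $|W-W_0|\le R$. The least singular value of $W\tilde\Sigma^{1/2}$ is then at least
$$\sqrt s\,\big(1-o(1)-R/\sqrt N\big)\ge\sqrt s/2,$$
so $W\Sigma W^\top\succeq(s/4)I$. By (1) and (2), the row space $V$ of $W\Sigma^{1/2}$ satisfies
$$\|P_Vh\|^2\le k!\,\lambda\,(16R^2/s)^k\le\Delta .$$
Thus $\mathcal E:=L-1+\Delta$ is nonnegative whenever $|W-W_0|\le R$, whatever the other parameters are.

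### Part 2: The first layer stays near $W_0$

Let $t\le1/\Delta$ be no later than the first time at which $|W-W_0|=R$. Because $f_\theta$ is linear in $a$,
$$\frac d{dt}|a|^2=-4\mu\langle f_\theta-h,f_\theta\rangle=-2\mu\big(\|f_\theta\|^2+L-1\big)\le-2\mu(\mathcal E-\Delta).$$
Integrating gives $\int_0^t\mathcal E\le|a_0|^2/(2\mu)+1$.

The energy identity gives $|\dot W|^2\le-m\dot{\mathcal E}$. As in the usual analysis of convex gradient flows, we weight this by time and integrate by parts:
$$\int_0^t(1+u)\,|\dot W_u|^2\,du\le m\Big(\mathcal E(0)+\int_0^t\mathcal E\Big)\le mK,\qquad K=L(\theta_0)+\frac{|a_0|^2}{2\mu}+1 .$$
Since $t\le1/\Delta\le1/\lambda$, Cauchy–Schwarz yields
$$|W_t-W_0|^2\le mK\log(1+t)\le2mK\ell .$$
As $K$ is bounded in probability, the right side is less than $R^2$ w.h.p. So $W$ does not reach distance $R$ by time $1/\Delta$, and Part 1 gives $L\ge1-\Delta$ throughout. ∎
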